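# Two-Sided Bounds on the Rate Guaranteed by Differential Inequalities for Inhomogeneous Queues with Single Arrivals and Bounded Group Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the rate $\beta$ produced by the method of differential inequalities is really attained by an inhomogeneous Markovian queue with single, state-dependent arrivals and services in groups of at most $R$ customers. Contrary to a theorem of Zeifman, Satin and Sipin, for every $R\ge2$ the true rate can be an arbitrarily small fraction of $\beta$. The loss is governed by the largest ratio $H$ among the first $R$ weights. If the inequalities give the rate $\beta$ at every instant, then the worst fraction is at least $(4R^3H)^{-R}$ and, for large $H$, at most $2^{R+2}(R\ln H/H)^{R-2+1/R}$. If they give it only on average, with a bounded deficit, a positive fraction is still guaranteed. When only positive weights are used, this last fraction is exponentially small in $H$ in the worst case.

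**Keywords:** inhomogeneous Markov chains, group services, rate of convergence, differential inequalities, lower bounds, coupling

## 1 Introduction

This paper deals with the limits of the method of differential inequalities for queues with time-dependent intensities.

Fix $R\ge2$. Let $X(t)$ be a Markov chain on $\{0,1,2,\dots\}$ with the transitions

- $i\to i+1$, of intensity $\lambda_i(t)$;
- $i\to i-k$ for $1\le k\le\min(i,R)$, of intensity $b_k(t)$.

This is class (iii) of the $M_t^X/M_t^X/1$ models of Zeifman, Satin and Sipin [1]. The intensities are measurable, and the total intensity of leaving a state is bounded uniformly in the state and in time. The distribution $\mathbf p(t)$ of $X(t)$ solves
$$\mathbf p'(t)=A(t)\mathbf p(t),\tag{1}$$
where $A(t)$ is the transposed intensity matrix.

We write $\|\cdot\|$ for the $l_1$-norm and $\mathbf e_j$ for the unit mass at $j$. The chain is *weakly ergodic* if $\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\to0$ for any two initial distributions. Its *true rate* $\gamma$ is the supremum of those $g$ for which this distance is $O(e^{-gt})$ for any two finitely supported initial distributions.

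The tail sums $u_j=\sum_{i\ge j}(p_i^*-p_i^{**})$, $j\ge1$, satisfy the reduced system
$$\mathbf u'(t)=B^*(t)\mathbf u(t).\tag{2}$$
One looks for weights $d_j$ with $d=\inf_j|d_j|>0$, a locally integrable function $\alpha$, and constants $M\ge1$, $\beta>0$, such that
$$\sum_{i\ge1}\frac{d_i}{d_j}\,b^*_{ij}(t)\le-\alpha(t)\quad\text{for all } j\ge1\text{ and almost all }t,\tag{3}$$
$$e^{-\int_s^t\alpha}\le Me^{-\beta(t-s)},\qquad 0\le s\le t.\tag{4}$$
The case $M=1$ means that $\alpha\ge\beta$ almost everywhere. We also record a number $H$ with
$$|d_i|\le H|d_j|,\qquad 1\le i,j\le R.\tag{5}$$
In the notation of [1], $H$ bounds $d^*(R)$.

We call one positive sequence satisfying (3)–(5) a *positive certificate*. A *full certificate* is a family of sequences satisfying (3)–(5), one for each choice of the signs of the $d_j$. They must share the same $\alpha$, the same lower bound $d$, and a finite bound $\hat d$ on the ratios of neighbouring $|d_j|$.

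If $B^*(t)$ is essentially non-negative, a positive certificate gives $\gamma\ge\beta$ by the logarithmic norm, see [2, 3].

The method of differential inequalities [1, 3, 4] is meant for the other cases. Theorem 1 of [1] asserts that a full certificate always gives $\gamma\ge\beta$. Its proof joins estimates on the intervals where the signs of the $u_j$ are constant, and counts the factor $d^*(S)$ only once. However, this factor can be lost at every change of signs. The same difficulty is familiar for multiple Lyapunov functions, see [5].

Let $\kappa(R,H,M)$ be the infimum of $\gamma/\beta$ over all chains of the above class with a full certificate. Define $\kappa_+(R,H,M)\le\kappa(R,H,M)$ in the same way for positive certificates. The assertion of [1] implies $\kappa\ge1$. We prove that, for large $H$,
$$(4R^3H)^{-R}\le\kappa_+(R,H,1)\le\kappa(R,H,1)\le2^{R+2}\Big(\frac{R\ln H}{H}\Big)^{R-2+1/R}.\tag{6}$$
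So no factor depending only on $R$ can repair the assertion. It can be repaired by a power of $H$, whose exponent is determined to within less than $2$. The repaired bound needs only one sign pattern, and it does not depend on the size of the intensities.

We also show that the exponent on the right of (6) is exact for the subclass containing our example. For fixed $R$ and $M>1$, we show that $\ln(1/\kappa_+)$ has order $H$.

The example builds on the fact that periodic driving can keep two distributions on a ring almost disjoint, see Oberreiter, Seifert and Barato [6]. The task here is to do this while obeying (3) for all signs. The upper bound on the distance uses known coupling ideas: path distances [7], concave changes of distance [8], and repeated coupling attempts [9].

## 2 Explicit forms of the differential inequalities

Put $b_k=0$ for $k>R$. By [1, 3], the entries of $B^*$ that can be non-zero are
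$$b^*_{j+1,j}=\lambda_j,\qquad b^*_{jj}=-\lambda_{j-1}-\sum_{k\le j}b_k,\qquad b^*_{ij}=b_{j-i}-b_j\quad(i<j).\tag{7}$$

For positive weights, set $V(0)=0$ and $V(j)=d_1+\dots+d_j$. The drift of $V(X)$ in the state $j$ is
$$h(j)=\lambda_jd_{j+1}-\sum_{k\le j}b_k\big(V(j)-V(j-k)\big).\tag{8}$$
Formula (7) gives $\sum_id_ib^*_{ij}=h(j)-h(j-1)$. Thus (3) is equivalent to
$$h(y)-h(x)\le-\alpha\,\big(V(y)-V(x)\big),\qquad 0\le x<y.\tag{9}$$

By the *loss model* we mean the case where $\lambda_j\equiv0$ for $j\ge R$ and $b=b_R$ is the only non-zero service intensity. For this model and weights of any signs, the left-hand side of (3) is
$$c_j=\begin{cases}-\lambda_{j-1}+\lambda_j\,d_{j+1}/d_j,&j<R,\\[2pt]-\lambda_{R-1}-b\,(d_1+\dots+d_R)/d_R,&j=R,\\[2pt]-b\,(1-d_{j-R}/d_j),&j>R.\end{cases}\tag{10}$$

**Remark 1.** In [1] the hypothesis is imposed on every $S\times S$ corner of $B^*$. A full certificate implies it. Extend the given $S$ signs so that $d_{S+1}/d_S>0$. Truncation then removes from (3) only the non-negative term $\lambda_Sd_{S+1}/d_S$.

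## 3 Upper bounds on the rate of convergence

Throughout this section the chain has a positive certificate. Put $K=RH$ and $\alpha^\pm=\max(\pm\alpha,0)$. Let
$$\Gamma=0\ \text{ if }\alpha\ge0\text{ a.e.},\qquad \Gamma=K(1+R\ln M)\ \text{ otherwise}.$$

Take independent Poisson processes $\Pi_j$ and $\Sigma_k$ with intensities $\lambda_j(t)$ and $b_k(t)$. A copy of the chain in the state $j$ moves to $j+1$ at the points of $\Pi_j$. It moves to $j-k$ at the points of $\Sigma_k$, provided $k\le j$. We drive two copies by the same processes, and denote the smaller state by $x$ and the larger by $y$. Once the copies meet, they stay together.

We first estimate the probability of meeting near the origin. Put
$$a=\frac1{RK},\qquad\omega=e^{-(1+\Gamma)/R},\qquad\pi_y=\frac{(\omega a/4)^y}{y!}.$$
The numbers $\pi_y$ decrease in $y$. Start at any time $s$ from $x\le y\le R-1$. We show by induction on $y$ that, with probability at least $\pi_y$, the copies meet while neither has exceeded $y$ and the integral of $\alpha^+$ since $s$ is at most $y/R$. This is trivial if $x=y$, and hence for $y=0$.

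For $x<y$ put $\mu=\min_{j<y}\lambda_j$ and $\nu=\sum_{k\le y}b_k$. By (8) and (9), for $j<y$,
$$\lambda_yd_{y+1}+\alpha\big(V(y)-V(j)\big)\le\lambda_jd_{j+1}+\nu V(y).$$
By (5), the numbers $d_{y+1}$, $V(y)-V(j)$, $d_{j+1}$ and $V(y)$ are within a factor $K$ of one another. Therefore
$$\alpha^+\le K(\mu+\nu),\qquad\lambda_y\le K(\mu+\nu+\alpha^-).\tag{11}$$
Since $\int_s^\infty\alpha^+=\infty$, there is an interval $J$ starting at $s$ with $\int_J(\mu+\nu)=a$. By (11) we have $\int_J\alpha^+\le1/R$, and then (4) gives $\int_J\alpha^-\le1/R+\ln M$. In both cases of the definition of $\Gamma$, it follows that $\int_J\lambda_y\le(1+\Gamma)/R$. So $\Pi_y$ has no point in $J$ with probability at least $\omega$.

*Suppose $\int_J\nu\ge a/2$.* With probability at least $\omega(1-e^{-a/2})\ge\omega a/4$, the first point of $\Sigma_1,\dots,\Sigma_y$ after $s$ lies in $J$ and precedes the first point of $\Pi_y$. At that point both copies move to, or remain in, states below $y$. The strong Markov property and the induction hypothesis give the probability at least $(\omega a/4)\pi_{y-1}\ge\pi_y$.

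*Suppose $\int_J\mu\ge a/2$.* With probability at least $\omega e^{-\int_J\nu}$, none of $\Pi_y,\Sigma_1,\dots,\Sigma_y$ has a point in $J$. Given this event, the lower copy is a pure birth process with intensities at least $\mu$ until it reaches $y$. By comparison with a Poisson process, it reaches $y$ within $J$ with probability at least $e^{-\int_J\mu}(a/2)^y/y!$. The product of these probabilities is at least $\pi_y$, because $e^{-a}\ge1/2$.

The induction is complete, and we have proved the first lemma.

**Lemma 1.** *Let both copies start, at any time, in $\{0,\dots,R-1\}$. With probability at least*
$$\pi:=\pi_{R-1}\ge\frac{e^{-1-\Gamma}}{(4RK)^{R-1}(R-1)!},$$
*they meet before either reaches $R$ and before the integral of $\alpha^+$ reaches $1$.*

Next we treat arbitrary initial states. Put
$$\theta=e^{-\Gamma}(4R^3H)^{-R}.\tag{12}$$
Since $e(R-1)!\le R^{R+1}$, we have $\theta K\le\pi/4$.

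Let $\Phi=V(y)-V(x)$. Call a transition a *crossing* if it reverses the order of the copies. This happens exactly at a service of size $k$ with $x<k\le y$ and $y-k<x$. After a crossing both copies are below $R$. Just before it we have $\Phi\ge d_k$, so (5) gives
$$V(R)\le K\Phi,\qquad V(y)-V(y-k)\le\Phi+V(R-1)\le K\Phi.\tag{13}$$

Let $r$ be the total intensity of crossings from the current pair $x<y$. The signed difference of the values of $V$ at the two copies has drift $h(y)-h(x)\le-\alpha\Phi$. By (13), crossings contribute at least $-Kr\Phi$ to this drift. So the other transitions contribute at most $(-\alpha+Kr)\Phi$ to the drift of $\Phi$. By concavity, their contribution to the drift of $\Phi^\theta$ is at most
$$\theta(-\alpha+Kr)\Phi^\theta\le\Big(-\theta\alpha+\frac{\pi r}4\Big)\Phi^\theta .$$

Start at time $s$, let $\zeta$ be the time of the first crossing, and put $Z_v=e^{\theta\int_s^v\alpha}\Phi_v^\theta$. Consider the process equal to $Z_v$ for $v<\zeta$ and to $(1-\pi/4)Z_{\zeta-}$ for $v\ge\zeta$. By the last estimate it is a non-negative local supermartingale. Hence
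$$\mathsf E[Z_t;\zeta>t]+(1-\pi/4)\,\mathsf E[Z_{\zeta-};\zeta\le t]\le\Phi_s^\theta.\tag{14}$$

Fix $t$. Let $F(s,x,y)$ be the probability that copies started from $x<y$ at time $s\le t$ have not met by time $t$. Let $C\ge1$ be the least number such that
$$d^\theta e^{\theta\int_s^t\alpha}F(s,x,y)\le C\big(V(y)-V(x)\big)^\theta\tag{15}$$
for all such $s,x,y$. It is finite because $V(y)-V(x)\ge d$.

Suppose that $y\le R-1$. Let $\tau$ be the first time at which the copies meet, or one of them reaches $R$, or $\int_s^\tau\alpha^+=1$. Let $P_1$ be the probability that $\tau>t$. Let $P_2$ be the probability that $\tau\le t$ and the copies have not met at $\tau$. Then $P_1+P_2\le1$, and $P_2\le1-\pi$ by Lemma 1.

If $P_1>0$, then $\int_s^t\alpha\le1$. Also $\Phi_\tau\le V(R)$ and $d\le V(R)$. Applying (15) at time $\tau$, we get
$$d^\theta e^{\theta\int_s^t\alpha}F(s,x,y)\le\big(eV(R)\big)^\theta(P_1+CP_2)\le\big(eV(R)\big)^\theta\big(\pi+C(1-\pi)\big).\tag{16}$$

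For a general initial pair, apply (16) at time $\zeta$. We have $(eK)^\theta\le e^{\theta K}\le1+\pi/2$. By (13), the right-hand side of (16) is then at most $C'\Phi_{\zeta-}^\theta$, where $C'=3\pi/2+C(1-\pi/2)$. Consequently
$$d^\theta e^{\theta\int_s^t\alpha}F(s,x,y)\le\mathsf E[Z_t;\zeta>t]+C'\,\mathsf E[Z_{\zeta-};\zeta\le t].$$
By (14) and the minimality of $C$, we obtain $C\le\max\{1,\,C'/(1-\pi/4)\}$. This forces $C\le6$, which gives the second lemma.

**Lemma 2.** *For $x<y$ and $s\le t$,*
$$F(s,x,y)\le6\Big(\frac{V(y)-V(x)}d\Big)^\theta e^{-\theta\int_s^t\alpha}.$$

If $\sum_jd_j|u_j(s)|<\infty$, then
$$\mathbf p^*(s)-\mathbf p^{**}(s)=\sum_{j\ge1}u_j(s)(\mathbf e_j-\mathbf e_{j-1}).$$
The solution of (1) that starts from $\mathbf e_j-\mathbf e_{j-1}$ at time $s$ has norm at most $2F(s,j-1,j)$ at time $t$. We sum over $j$, using Lemma 2 and $(d_j/d)^\theta\le d_j/d$. Weak ergodicity follows from the resulting bound, because finitely supported distributions are dense and (1) does not increase the norm. This proves the following theorem.

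**Theorem 1.** *Let a chain with single arrivals and service groups of size at most $R$ have a positive certificate. Then it is weakly ergodic, and with $\theta$ from (12),*
$$\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\le\frac{12}{d}\,e^{-\theta\int_s^t\alpha}\sum_{j\ge1}d_j|u_j(s)|,\qquad 0\le s\le t.$$
*In particular,*
$$\kappa_+(R,H,1)\ge(4R^3H)^{-R},\qquad\kappa_+(R,H,M)\ge(4R^3H)^{-R}e^{-RH(1+R\ln M)}.$$

## 4 Lower bounds on the rate of convergence

Both examples below rest on one observation. Suppose that the intensities have period $T$ and that the chain cannot leave a finite set $\{0,\dots,S\}$. Suppose also that the Cauchy matrix of (1) over one period, restricted to this set, has an eigenvalue $z\ne1$. Its eigenvector has zero sum, so it is a linear combination of the vectors $\mathbf e_j-\mathbf e_0$. Therefore
$$\gamma\le-T^{-1}\ln|z|.\tag{17}$$

We begin with a full certificate. Let $H\ge2R$. Consider four constant matrices $A_0,\dots,A_3$ of the loss model, with the following intensities.

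| | $\lambda_j$, $j\le R-2$ | $\lambda_{R-1}$ | $b$ |
|---|---|---|---|
| $A_0$ | $R-1-j$ | $0$ | $2$ |
| $A_1$ | $1$ | $0$ | $0$ |
| $A_2$ | $0$ | $0$ | $1$ |
| $A_3$ | $1/H$ | $1$ | $0$ |

Given the signs of the weights, let $m$ be the least index such that $d_m,\dots,d_R$ all have the same sign. Choose the absolute values as follows:

- $|d_j|=1$ for $j<m$;
- if $m<R$, then $|d_m|=\dots=|d_{R-1}|=H$ and $|d_R|=1$;
- if $m=R$, then $|d_R|=H$;
- $|d_j|=2^{\lceil j/R\rceil-1}H$ for $j>R$.

Then (5) holds, $d=1$ and $\hat d=2H$. If $m>1$, the ratio $d_m/d_{m-1}$ is negative. Among the first $R$ weights, those with the sign of $d_R$ include one of modulus $H$, and the others have modulus $1$. Hence
$$\frac{d_{j+1}}{d_j}\le1\ \ (j\le R-2),\qquad\frac{d_R}{d_{R-1}}\le\frac1H,\qquad\frac{d_1+\dots+d_R}{d_R}\ge\frac12,\qquad\frac{d_{j-R}}{d_j}\le\frac12\ \ (j>R).$$
Substitution in (10) gives $c_j\le-1$ for $A_0$, and $c_j\le0$ for $A_1,A_2,A_3$, for every $j$. Since (10) is linear in the intensities, we arrive at the next lemma.

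**Lemma 3.** *Let $H\ge2R$ and let $f_1,f_2,f_3\ge0$ be bounded and measurable. The chain with*
$$A(t)=A_0+f_1(t)A_1+f_2(t)A_2+f_3(t)A_3$$
*has a full certificate with $\alpha\equiv1$, $M=\beta=d=1$ and $\hat d=2H$.*

Now put
$$N=R\ln H,\qquad\delta=N/H,\qquad\varepsilon=\delta^{1-1/R},$$
and assume that $\delta\le1/12$. Let the $f_i$ be $\varepsilon$-periodic rectangular pulses. The period starts with a pulse $f_1$ of area $n$. It ends with a pulse $f_2$ of area $n$, followed by a pulse $f_3$ of area $N$.

As the widths of the pulses tend to zero, the Cauchy matrix on $\{0,\dots,R\}$ over one period tends to
$$e^{NA_3}\,e^{nA_2}\,e^{\varepsilon A_0}\,e^{nA_1}.$$
As $n\to\infty$, this tends to a matrix $P$ that performs four steps:

1. All states below $R$ are moved to $R-1$.
2. The matrix $A_0$ acts for time $\varepsilon$.
3. The state $R$ is moved to $0$.
4. The matrix $A_3$ acts for time $N$.

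From any state below $R$, the chain is in $R-1$ after step 3. It ends in $R-1$ with probability $\eta_1=e^{-N}$, and otherwise in $R$.

Let $\eta_2$ be the probability of ending in $R$ when starting from $R$. In step 2 the chain falls to $0$ with probability at most $2\varepsilon$. It then moves like the number of expired clocks among $R-1$ independent exponential clocks of rate one. So it ends step 2 in a given state $j\le R-1$ with probability at most $2\varepsilon\binom{R-1}{j}\varepsilon^j$. If it does not fall, step 3 puts it in $0$. In step 4 it gets from $j$ to $R-1$ with probability at most $\delta^{R-1-j}$. Thus
$$\eta_2\le\delta^{R-1}+2\varepsilon(\varepsilon+\delta)^{R-1}.$$
We have $\delta\le\varepsilon$ and $\eta_1=H^{-R}\le\delta^{R-1}=\varepsilon^R$. Therefore
$$\eta:=\eta_1+\eta_2\le(2+2^R)\varepsilon^R\le3(2\delta)^{R-1}\le\tfrac12 .$$

The matrix $P$ has rank two. It induces a two-state chain on the classes $\{0,\dots,R-1\}$ and $\{R\}$, with holding probabilities $\eta_1$ and $\eta_2$. Its non-zero eigenvalues are therefore $1$ and $\eta-1$, and
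$$-\varepsilon^{-1}\ln(1-\eta)\le2\eta/\varepsilon<2^{R+2}\varepsilon^{R-1}.$$

Eigenvalues depend continuously on the matrix. So the strict inequality persists for large finite $n$ and narrow pulses. It also persists when the $f_i$ are replaced by their Fejér means of high order, which are non-negative and converge in $L^1$. Since $\varepsilon^{R-1}=\delta^{R-2+1/R}$, Lemma 3 and (17) give the main example.

**Theorem 2.** *Let $R\ge2$, $H\ge2R$ and $H\ge12R\ln H$. There is a loss model, with trigonometric polynomials as intensities, that has a full certificate with $M=\beta=d=1$ and $\hat d=2H$, but whose true rate satisfies*
$$\gamma\le2^{R+2}\Big(\frac{R\ln H}{H}\Big)^{R-2+1/R}.$$

**Remark 2.** For $R=2$ and $H=10^4$ this gives $\gamma<0.7$, while $\beta=1$. By Remark 1, both Theorem 1 and Lemma 1 of [1] fail, the latter already for $S=2$. Our arrivals depend on the state, so the example says nothing against the particular bound of [4].

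**Remark 3.** The example can be made irreducible by adding a small constant to every $\lambda_j$. This changes $\alpha$ arbitrarily little. To follow the slow mode, use the norm $\sum_j2^{j/R}|p_j|$. The unperturbed Cauchy operator over a period is block triangular, and its block on $j>R$ has norm at most $e^{-n/2}$. On vectors of zero sum it thus has a simple eigenvalue near $\eta-1$, and the rest of its spectrum is near $0$. This survives a small bounded perturbation. The vectors $\mathbf e_j-\mathbf e_0$ span a dense subspace of the zero-sum vectors, so one of them has a non-zero component along the slow eigenvector, and (17) still holds.

Let us check that no loss model with $M=1$ has a larger exponent. Take a positive certificate with $\alpha\ge\beta$. Inequality (9) with $y=R-1$, and formula (10) with $j=R+1$, give
$$\lambda_j\ge\beta+\lambda_{R-1}/H\quad(j\le R-2),\qquad b\ge\beta.$$
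Two coupled copies in $\{0,\dots,R\}$ move around a ring and cannot pass each other without meeting. Let $I$ be an interval of length $H^{-(R-1)/R}/\beta$. Below, $c_R>0$ denotes constants depending only on $R$.

Suppose first that $\int_I\lambda_{R-1}\le2$. With probability at least $e^{-2}$, the process $\Pi_{R-1}$ has no point in $I$. The copies then move along the path $R,0,1,\dots,R-1$ with intensities at least $\beta$. The rear copy needs at most $R$ steps to reach the end, and does so with probability at least $c_RH^{-(R-1)}$.

Otherwise $I$ begins with two consecutive intervals $I_1,I_2$, on each of which $\lambda_{R-1}$ has integral $1$. There are two cases.

- If $\int_{I_1}b\ge1$, require that $\Pi_{R-1}$ has no point in $I_1\cup I_2$, that $\Sigma_R$ has a point in $I_1$, and that the lower copy then reaches $R-1$ by the end of $I_2$.
- If $\int_{I_1}b<1$, split $I_1$ into two parts with equal integrals of $\lambda_{R-1}$. Require that $\Sigma_R$ has no point in $I_1$, that the lower copy reaches $R-1$ in the first part, and that $\Pi_{R-1}$ has a point in the second.

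Each of these events has probability at least $c_RH^{-(R-1)}$ and forces a meeting. Finally, since $b\ge\beta$, the time needed to enter $\{0,\dots,R\}$ from a fixed state has tail $O(e^{-\beta t/2})$. Dividing the meeting probability by the length of $I$, we obtain the converse to Theorem 2.

**Theorem 3.** *Every loss model with a positive certificate and $M=1$ satisfies*
$$\gamma\ge c_R\,\beta\,H^{-(R-2+1/R)}.$$
*Hence, for loss models with $M=1$ and fixed $R$, the worst fraction $\gamma/\beta$ is $H^{-(R-2+1/R)+o(1)}$ as $H\to\infty$. This holds for both positive and full certificates.*

It remains to show that the exponential factor in Theorem 1 is needed. Fix $R$ and $M>1$. For large $H$ and small $\rho>0$, put
$$g=\frac1{4R},\qquad n=\Big\lfloor\frac H4\min(\ln M,\,g)\Big\rfloor .$$
Take the positive weights
$$d_1=H,\qquad d_j=\rho\ \ (R+2\le j\le2R),\qquad d_j=2^{j-n}\ \ (j>n),\qquad d_j=1\ \text{ otherwise}.$$
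Only services of size $R$ are used. Set $W_j=0$ for $j<R$ and $W_j=V(j)-V(j-R)$ for $j\ge R$, so that $h(j)=\lambda_jd_{j+1}-bW_j$. We have $W_j\ge1$ for $j\ge R$. The sequence $W_j$ is non-decreasing for $j\ge2R$, and $W_j-W_{j-1}\ge d_j/2$ for $j>n$.

One period consists of four phases. Intensities that are not listed are zero.

1. For time $2n$, put $\lambda_j=1/d_{j+1}$ for $1\le j<n$. Then $h=(0,1,\dots,1,0,0,\dots)$, and (9) holds with $\alpha=-1/H$.
2. For time $gn$, put $b=1$ and choose $\lambda_j$, $j<n$, so that $h(j)=(V(R-1)-V(j))/n$. These intensities are non-negative, and $\lambda_{R-1}=0$. Since $h(n)=-W_n\le(V(R-1)-V(n))/n$, the properties of $W_j$ give (9) with $\alpha=1/n$.
3. For a long time, put $\lambda_j=1/d_{j+1}$ for $j\le R-2$. Here (9) holds with $\alpha=0$.
4. For a long time, put $b=1$ and $\lambda_j=W_j/d_{j+1}$ for $R\le j<2R$. Then $h(j)=0$ for $j<2R$ and $h(j)=-W_j$ otherwise. Again (9) holds with $\alpha=0$.

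The chain cannot leave $\{0,\dots,n\}$. In phase 4 the states below $R$ are absorbing. Each visit to $R$ ends in $0$ with probability $1/(H+R)$. Each visit to a state $R<j<2R$ ends in a service with probability at most $\rho$, and $2R$ leads to $R$. So from any state in $\{R,\dots,n\}$ the chain is absorbed in $0$ with probability tending to one as $\rho\to0$.

Let the lengths of phases 3 and 4 tend to infinity. Then take a limit point $P$, as $\rho\to0$, of the resulting matrices for one period. All columns of $P$ are supported on $\{0,R-1\}$, and $P$ sends $0$ to $R-1$.

From $R-1$, the chain reaches $n$ in phase 1, except with probability at most $\mathsf P(\mathrm{Poisson}(2n)<n)$. It then stays at or above $n/2\ge R$ in phase 2, except with probability at most $\mathsf P(\mathrm{Poisson}(gn)>2gn)$. By Chernoff's bound, $P$ sends $R-1$ to $0$ with probability $1-\eta$, where $\eta\le2e^{-n/(12R)}$. Hence $\eta-1$ is an eigenvalue of $P$. For suitable finite parameters, the actual Cauchy matrix has an eigenvalue $z\ne1$ with $-\ln|z|\le4e^{-n/(12R)}$.

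Finally, rescale time within each phase so that the period is $1$ and phases 1, 3 and 4 have a small total length $\sigma$. This changes neither $z$ nor the integral of $\alpha$ over any phase. The mean of $\alpha$ is
$$\beta=g-2n/H\ge g/2 .$$
The function $\beta-\alpha$ has mean zero and is non-positive in phase 2. Its integral over any interval is therefore at most $2n/H+\beta\sigma$, which is at most $\ln M$ for small $\sigma$. So (4) holds, and (17) gives
$$\gamma/\beta\le32R\,e^{-n/(12R)}.$$
Together with Theorem 1, this proves our last result.

**Theorem 4.** *For fixed $R\ge2$ and $M>1$ there are constants $c,C>0$ such that, for all large $H$,*
$$e^{-CH}\le\kappa_+(R,H,M)\le e^{-cH}.$$

**Remark 4.** Three questions remain open here. The exact exponent in (6) is known only for loss models. Theorem 4 concerns positive certificates; for full certificates with $M>1$ we have only the bounds of Theorems 1 and 2. Chains with group arrivals, class (iv) of [1], are not covered.
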